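# Counting Optimal Anchored Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hyperplane in $\mathbb R^n$ has to contain $k$ affinely independent anchor points, $1\le k\le n-1$, and to minimize the sum (*median problem*) or the maximum (*center problem*) of its weighted distances to $m$ further points. Suppose that the norm is smooth and that no hyperplane contains all the anchors and points. Then there are finitely many optimal hyperplanes. We ask how many there can be, for fixed $n$ and $k$.

For the Euclidean norm, and for every $\ell_p$ norm with $1<p<\infty$, the maximum is $\Theta(m^{n-k})$ in the median case and $\Theta(m^{\lfloor (n-k+1)/2\rfloor})$ in the center case. Thus a fixed fraction of all candidates for a median hyperplane can be optimal simultaneously. In particular, a zonotope in $\mathbb R^d$ with $m$ generators can have $\Omega(m^{d-1})$ facets touching its inscribed ball. For most norms, in the sense of Baire category, both maxima are at most $(n-k+1)(m+k-1)$. This is asymptotically sharp in the median case if $n-k\ge2$.

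## 1. Introduction

In the *anchored hyperplane location problem* of Schöbel [S], a set $\mathcal Q$ of $m$ weighted points in $\mathbb R^n$ is approximated by a hyperplane through a prescribed set $\mathcal P$. Let $k$ be the largest number of affinely independent points in $\mathcal P$. It is shown in [S] that, for a smooth norm, every anchored median hyperplane contains $n-k$ points of $\mathcal Q$. All optimal hyperplanes can therefore be listed by testing $\binom m{n-k}$ candidates. The present paper determines how long this list can be. To our knowledge, the question has not been considered before.

Without anchors, most candidates can be discarded. A median hyperplane has at most half of the total weight on either side, and for equal weights this connects the problem with the counting of halving hyperplanes, see [YKII], [KM], and [AW]. There are only $O(m^{4/3})$ halving lines in the plane [D], and $O(m^{n-\varepsilon_n})$ halving hyperplanes in $\mathbb R^n$, for some $\varepsilon_n>0$ [ABFK], [ŽV]. An example in [S] shows that a single anchor destroys the halving property. One might still expect few optimal hyperplanes, since each tie between two candidates is an equation and an instance has only $O(m)$ parameters.

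Related questions occur in two other areas. In *convex geometry*, Euclidean anchored median hyperplanes correspond to the facets of a zonotope that touch its inscribed ball. Zonotopes approximating a ball are studied in [BLM], zonotopes of given inradius in [JL], and zonotopes with all vertices on a sphere in [MS]. We know of no earlier construction with a superlinear number of touching facets in fixed dimension. In *combinatorial geometry*, Matoušek [Mt] and Alon, Bucić, and Sauermann [ABS] showed that most norms admit far fewer unit distances than the Euclidean norm. We use their perturbation method in Section 5.

Our main result is that the parameter count fails completely for the Euclidean norm and for the $\ell_p$ norms with $1<p<\infty$. For $1\le k\le n-1$ there are unweighted instances with $\Omega(m^{n-k})$ anchored median hyperplanes. Hence no necessary condition for optimality can reduce the worst-case order of the number of candidates, as halving does for $k=0$. These instances are not in general position. We also find the order of the maximum number of anchored center hyperplanes for the same norms. Finally, we show that the parameter count is a valid upper bound for most norms. For these norms it is asymptotically attained in the median problem when $n-k\ge2$.

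## 2. The Counting Problems

Throughout, $n$ and $k$ are fixed, $1\le k\le n-1$, and
$$D=n-k .$$
An *instance* consists of a set $\mathcal P\subseteq\mathbb R^n$ of $k$ affinely independent points, a finite set $\mathcal Q\subseteq \mathbb R^n$, and weights $w_q>0$. We always require that $\mathcal P\cup\mathcal Q$ is not contained in a hyperplane, since otherwise the optimal value is zero.

Let distances be measured by a norm $\gamma$. Among the hyperplanes $H\supseteq\mathcal P$, those minimizing $\sum_q w_q\,d(q,H)$ are the *anchored median hyperplanes*, and those minimizing $\max_q w_q\,d(q,H)$ are the *anchored center hyperplanes*. We write
$$\mathrm{Med}_\gamma(m)\qquad\text{and}\qquad \mathrm{Cen}_\gamma(m)$$
for their largest possible numbers in an instance with $|\mathcal Q|\le m$.

After a translation, $0\in\mathcal P$. The feasible hyperplanes are then $H_s=s^\perp$, where $s\ne0$ belongs to the $(D+1)$-dimensional space $V=\mathcal P^\perp$. By [Mn] or [PC],
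$$d(q,H_s)=|\langle s,q\rangle|/\gamma^\circ(s),$$
where $\gamma^\circ$ is the dual norm. So we minimize $f/\gamma^\circ$ or $g/\gamma^\circ$ over $V\setminus\{0\}$, where
$$f(s)=\sum_{q\in\mathcal Q}w_q|\langle s,q\rangle|,\qquad g(s)=\max_{q\in\mathcal Q}w_q|\langle s,q\rangle| .$$
Both functions are norms on $V$. Their unit balls are polytopes, denoted by $\Pi_f$ and $\Pi_g$.

Conversely, let $V$ be any subspace of dimension $D+1$. A norm on $V$ which is the sum, or the maximum, of the absolute values of $m$ linear forms comes from an instance with at most $m$ points and unit weights. To see this, delete zero forms, combine proportional ones, and let $\mathcal Q$ consist of the vectors representing the forms. For $\mathcal P$ take $0$ together with a basis of $V^\perp$.

The following lemma is a form of the incidence criterion in [S, Theorem 3].

**Lemma 1.** *Let $\gamma$ be smooth, and scale the weights so that the optimal value is $1$. If $H_s$ is optimal and $\gamma^\circ(s)=1$, then $s$ is a vertex of $\Pi_f$ in the median case, and of $\Pi_g$ in the center case. Moreover, $\mathrm{Med}_\gamma(m)\le\binom mD$.*

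*Proof.* The polytope in question contains $s$ and lies in the unit ball of $\gamma^\circ$. This ball is strictly convex because $\gamma$ is smooth. Hence $s$ is an extreme point of the ball, and therefore of the polytope.

At a vertex $s$ of $\Pi_f$, the forms $\langle\cdot,q\rangle$ that vanish at $s$ have rank $D$ on $V$. Otherwise they would all vanish on a two-dimensional subspace, on which $f$ would be linear near $s$. Thus $\pm s$ is determined by $D$ points of $\mathcal Q$. □

## 3. The Number of Anchored Median Hyperplanes

We start with two lemmas, which reduce the construction of instances to interpolation on a small grid. Choose a basis of $V$, write the elements of $V$ as $(u,v)\in\mathbb R^D\times\mathbb R$, and put
$$\eta(u)=\gamma^\circ(u,1).$$
This function is convex and Lipschitz, and $\inf\eta>0$. In $\mathbb R^D$, all distances, diameters, and Lipschitz constants refer to the $\ell_1$ norm.

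A *hinge sum* of *size* $\mu$ is an expression
$$F=\lambda_0+\sum_{j=1}^{\mu}(\lambda_j)_+ ,$$
where the $\lambda_j$ are affine functions on $\mathbb R^D$ and $x_+=\max(x,0)$. Its *slope* is $\sum_{j=0}^\mu \operatorname{Lip}\lambda_j$. A convex piecewise affine function of a single linear form, with $\mu+1$ pieces, is a hinge sum of size $\mu$ whose slope is at most three times its Lipschitz constant.

**Lemma 2.** *Let $B=\prod_i[a_i,b_i]$ be a box in $\mathbb R^D$, and let $F$ be a hinge sum of size $\mu$ with $F\ge\eta$ on $B$. Suppose that $C$ bounds both the slope of $F$ and $\operatorname{Lip}\eta$, and that*
$$(2D+1)\,C\operatorname{diam}B\le\inf\eta. \tag{1}$$
*Then there is an instance with unit weights and at most $\mu+2D+1$ points in which $H_{(u,1)}$ is an anchored median hyperplane for every $u\in B$ with $F(u)=\eta(u)$.*

*Proof.* If some $\lambda_j$ with $j\ge1$ has no zero in $B$, its term can be deleted or absorbed into $\lambda_0$. This does not change $F$ on $B$, and it increases neither the size nor the slope. So assume that all these functions have zeros in $B$. Put
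$$F^*(u)=F(u)+2C\operatorname{dist}(u,B)=F(u)+2C\sum_{i=1}^D\bigl((a_i-u_i)_++(u_i-b_i)_+\bigr).$$
Since $F-\eta$ is $2C$-Lipschitz and nonnegative on $B$, we have $F^*\ge\eta$ on all of $\mathbb R^D$. Using $x_+=(x+|x|)/2$, write
$$F^*=\Lambda+\frac12\sum_{j=1}^{\mu+2D}|\lambda_j|$$
with $\Lambda$ affine. Each $\lambda_j$ in this sum has a zero in $B$, and their Lipschitz constants add up to at most $(4D+1)C$. By (1), on $B$ we have $\frac12\sum_j|\lambda_j|\le\inf\eta\le F^*$. Hence $\Lambda\ge0$ on $B$.

It follows that $|\Lambda|+\frac12\sum_j|\lambda_j|$ is at least $\eta$ everywhere and equals $F$ on $B$. Homogenizing gives a sum $f(u,v)$ of the absolute values of $\mu+2D+1$ linear forms. By homogeneity and continuity, $f\ge\gamma^\circ$ on $V$. Equality holds at $(u,1)$ whenever $u\in B$ and $F(u)=\eta(u)$. □

**Lemma 3.** *Let $t_0<\dots<t_N$, let $\chi$ be continuous and strictly convex on $[t_0,t_N]$, and let $\varphi$ be its piecewise affine interpolant at the $t_j$. Put*
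$$X=\{t_0,\dots,t_N\}^D,\quad B=[t_0,t_N]^D,\quad \Psi(y)=\sum_{i=1}^D\chi(y_i),\quad\Phi(y)=\sum_{i=1}^D\varphi(y_i).$$
*There is $\kappa>0$ such that $\Phi+E\ge\Psi$ on $B$ for every $\kappa$-Lipschitz function $E\colon B\to\mathbb R$ that is nonnegative on $X$.*

*Proof.* On each interval $[t_{j-1},t_j]$ the function $\varphi-\chi$ is concave, zero at the endpoints, and positive at the midpoint. So, for some $\kappa>0$, it is at least $\kappa$ times the distance to the nearest $t_j$. Summing over the coordinates gives $\Phi(y)-\Psi(y)\ge\kappa\operatorname{dist}(y,X)\ge-E(y)$. □

We will choose a grid on which $\eta$ depends only on the sum of the indices. For the Euclidean norm its coordinates are square roots of an arithmetic progression, as in the familiar example of few distances between two orthogonal lines (see [BMP]). The diagonals of this grid lie on spheres rather than on hyperplanes. However, they can be *separated* by hyperplanes, and this suffices to adjust a hinge sum on each diagonal independently.

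**Theorem 1.** *Let $\gamma$ be the $\ell_p$ norm, $1<p<\infty$, and let $m\ge(D+1)^2$. Then*
$$\left(\frac{m-D}{D(D+1)}\right)^{D}\le \mathrm{Med}_\gamma(m)\le\binom mD .$$
*The lower bound holds with unit weights. If $p=2$ or $k=1$, it holds for every prescribed anchor set $\mathcal P$.*

*Proof.* The upper bound is contained in Lemma 1. For the lower bound, let $V$ be a coordinate subspace. This is automatic for $k=1$, and it is no restriction for $p=2$. With $r=p/(p-1)$ we have
$$\eta(u)=\Bigl(1+\sum_{i=1}^D|u_i|^r\Bigr)^{1/r}.$$
Fix an integer $N\ge1$. We choose three positive parameters $A$, $c$, and $a$, in this order.

*The grid.* Let
$$t_j=(A+j)^{1/r}\quad(0\le j\le N),\qquad \zeta(t)=\frac{t-t_0}{t_1-t_0}.$$
Since $\zeta(t_j)\to j$ as $A\to\infty$, we can fix $A$ such that
$$|\zeta(t_j)-j|\le\frac1{4D}\qquad(0\le j\le N). \tag{2}$$
Let $X,B,\varphi,\Phi,\Psi,\kappa$ be as in Lemma 3 for $\chi(t)=t^r$. For $\nu\in\{0,\dots,N\}^D$ write $y_\nu=(t_{\nu_1},\dots,t_{\nu_D})$ and $|\nu|=\sum_i\nu_i$. Then
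$$\Phi(y_\nu)=\Psi(y_\nu)=DA+|\nu|. \tag{3}$$

*Prescribing values on the diagonals.* Put $z=(\zeta(y_1),\dots,\zeta(y_D))$, which is an affine function of $y$. For an arbitrary function $\beta\colon\{0,\dots,DN\}\to[-\frac14,\frac14]$ define
$$G_\beta(y)=\max_{0\le\sigma\le DN}\Bigl(2\sigma\sum_iz_i-\sigma^2+\beta(\sigma)\Bigr)+\sum_{i<j}\ \max_{|\sigma|\le N}\bigl(2\sigma(z_i-z_j)-\sigma^2\bigr),$$
where $\sigma$ runs through integers. This is a hinge sum of size at most $DN+2N\binom D2=D^2N$. Its slope is bounded independently of $\beta$.

We evaluate $G_\beta$ at $y_\nu$. Let $\Theta$ consist of the vector $(1,\dots,1)$ and the vectors $e_i-e_j$, $i<j$, so that there is one maximum for each $\theta\in\Theta$. By (2), the number $x=\langle\theta,z\rangle$ differs from the integer $\langle\theta,\nu\rangle$ by at most $\frac14$. Now
$$2\sigma x-\sigma^2=x^2-(x-\sigma)^2 .$$
The last square is at most $\frac1{16}$ for $\sigma=\langle\theta,\nu\rangle$, and at least $\frac9{16}$ for every other integer $\sigma$. Any two values of $\beta$ differ by at most $\frac12$. Hence each maximum is attained at $\sigma=\langle\theta,\nu\rangle$. Lagrange's identity
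$$\sum_{\theta\in\Theta}\langle\theta,\xi\rangle\langle\theta,\xi'\rangle=D\langle \xi,\xi'\rangle$$
now yields
$$G_\beta(y_\nu)=\beta(|\nu|)+D\sum_{i=1}^D\bigl(2\nu_i\,\zeta(t_{\nu_i})-\nu_i^2\bigr).$$
Each term of the last sum involves only one coordinate. Let $\rho$ be the piecewise affine function with nodes $t_j$ and values $\rho(t_j)=D(2j\zeta(t_j)-j^2)$. Then
$$T_\beta(y):=G_\beta(y)-\sum_{i=1}^D\rho(y_i)\qquad\text{satisfies}\qquad T_\beta(y_\nu)=\beta(|\nu|). \tag{4}$$

The Lipschitz constant of $T_\beta$ is bounded independently of $\beta$, and the successive pieces of $\varphi$ have strictly increasing derivatives. We can therefore fix $c>0$ such that $cT_\beta$ is $\kappa/2$-Lipschitz for every $\beta$, and such that $\varphi-c\rho$ is convex. On $B$, the function
$$F_\beta:=\Phi+cT_\beta=\sum_{i=1}^D(\varphi-c\rho)(y_i)+cG_\beta$$
is then a hinge sum of size at most $D(N-1)+D^2N$, with slope bounded independently of $\beta$.

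*Matching the norm.* For $a>0$ and $y\in B$ put
$$\psi_a(y)=ra^{-r}\bigl(\eta(ay)-1\bigr)=ra^{-r}\Bigl(\bigl(1+a^r\Psi(y)\bigr)^{1/r}-1\Bigr),\qquad E_a=\psi_a-\Psi .$$
As $a\to0$, both $E_a$ and
$$\nabla E_a=\bigl((1+a^r\Psi)^{1/r-1}-1\bigr)\nabla\Psi$$
tend to zero uniformly on $B$. For small $a$, therefore, $|E_a|\le c/4$ and $E_a$ is $\kappa/2$-Lipschitz. By (3), $E_a(y_\nu)$ depends only on $|\nu|$. So we may define $\beta$ by
$$\beta(|\nu|)=E_a(y_\nu)/c .$$
The function $cT_\beta-E_a$ is $\kappa$-Lipschitz, and it vanishes on $X$ by (4). Lemma 3 gives
$$F_\beta-\psi_a=\Phi-\Psi+(cT_\beta-E_a)\ge0\quad\text{on }B,$$
with equality at all $(N+1)^D$ points of $X$.

*The instance.* The hinge sum $F(u)=1+a^rF_\beta(u/a)/r$ satisfies $F\ge\eta$ on $aB$, with equality on $aX$. Its slope is $O(a^{r-1})$, and $\operatorname{diam}(aB)\to0$. Hence (1) holds for small $a$. Lemma 2 provides an instance with at least $(N+1)^D$ anchored median hyperplanes and at most
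$$D(N-1)+D^2N+2D+1=(D+1)(DN+1)$$
points. Take $N=\lfloor (m-D-1)/(D(D+1))\rfloor$. Then $N\ge1$ and $N+1\ge(m-D)/(D(D+1))$. □

For example, in Euclidean three-space there are sets of at most $m$ points, $m\ge9$, for which at least $(m-2)^2/36$ planes through the origin minimize the sum of distances.

For $p=2$ and $k=1$, the function $f$ constructed above is the support function of the zonotope $\sum_{q}[-q,q]$. This zonotope contains the unit ball, and its facets correspond to the vertices of $\Pi_f$. By Lemma 1, each optimal hyperplane gives two opposite facets touching the ball.

**Corollary 1.** *For $d\ge2$ and $m\ge d^2$ there is a zonotope in $\mathbb R^d$ with at most $m$ generators that contains the Euclidean unit ball and has at least $2\bigl(\frac{m-d+1}{d(d-1)}\bigr)^{d-1}$ facets touching it.*

The order is best possible, since such a zonotope has at most $2\binom m{d-1}$ facets. We note two further facts.

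- For each $m>D$, some smooth norm attains the bound $\binom mD$ of Lemma 1. Take $m$ forms in general position on $V$, so that $\Pi_f$ has $2\binom mD$ vertices. For each vertex choose a Euclidean ball in $\mathbb R^n$ which contains $\Pi_f$ and has that vertex on its boundary, using opposite balls for opposite vertices. The intersection of these balls is strictly convex and serves as the unit ball of $\gamma^\circ$.
- For the norms of Theorem 1, the problem *without* anchors can have $\Omega(m^{n-1})$ median hyperplanes. Take the instance for $k=1$ and replace $\mathcal Q$ by $\mathcal Q\cup(-\mathcal Q)$. Since $|x+b|+|x-b|\ge2|x|$, moving a hyperplane to the origin never increases its cost. So all the anchored median hyperplanes are optimal in the unrestricted problem.

## 4. The Number of Anchored Center Hyperplanes

The center problem is easier, because $\Pi_g$ can be any centrally symmetric polytope with at most $2m$ facets. The lower bound uses polygons in complementary coordinate planes, in the manner of Lenz's construction for unit distances (see [BMP]).

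**Theorem 2.** *Let $b=\lfloor(D+1)/2\rfloor$. For every smooth norm $\gamma$ we have $\mathrm{Cen}_\gamma(m)=O(m^b)$. For the $\ell_p$ norms, $1<p<\infty$, we have $\mathrm{Cen}_\gamma(m)=\Theta(m^b)$.*

*Proof.* By the Upper Bound Theorem [Mc], a $(D+1)$-polytope with at most $2m$ facets has $O(m^b)$ vertices. The first claim thus follows from Lemma 1.

For the second, let $V$ be a coordinate subspace and let $r=p/(p-1)$. Suppose that $\mu=\lfloor(m-1)/b\rfloor\ge2$, and inscribe a centrally symmetric $2\mu$-gon in the planar $\ell_r$ unit circle. Let $\Pi_g$ be the product of $b$ copies of this polygon, with an additional factor $[-1,1]$ if $D+1$ is odd. It has at most $m$ pairs of facets.

Minimizing $g/\gamma^\circ$ is the same as maximizing $\gamma^\circ$ over $\Pi_g$, and this maximum is attained at a vertex. All vertices of the product have the same $\ell_r$ norm. Hence there are at least $(2\mu)^b/2$ optimal hyperplanes. □

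## 5. Anchored Hyperplanes and Typical Norms

The norms on $\mathbb R^n$, with the topology of uniform convergence on bounded sets, form a Baire space. A property holds for *most* norms if the exceptions form a meagre set. The map $\gamma\mapsto\gamma^\circ$ is a homeomorphism, so we may argue with dual norms. Most norms are strictly convex and smooth [K].

The first lemma adapts the method of [Mt] and [ABS], in which the facets of a polyhedral unit ball are moved independently. We use the standard facts that the dimension of a semialgebraic set is preserved by taking closures and by semialgebraic maps with finite fibres, and is not increased by any semialgebraic map [BCR].

**Lemma 4.** *Let $\Sigma\subseteq(\mathbb R^n)^{R+1}$ be semialgebraic of dimension at most $R$. For most norms $h$, there is no tuple $(s_0,\dots,s_R)\in\Sigma$ of pairwise nonparallel vectors with $h(s_0)=\dots=h(s_R)=1$.*

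*Proof.* We may assume that $\Sigma$ is closed. For $\varepsilon>0$, let $\mathcal A_\varepsilon$ be the set of norms admitting such a tuple with $\|s_t\pm s_{t'}\|_2\ge\varepsilon$ for all $t\ne t'$ and both signs. By compactness, $\mathcal A_\varepsilon$ is closed. It suffices to show that its complement is dense.

Let $U$ be an open neighbourhood of a strictly convex norm. If $U$ is small enough, then, again by compactness, no norm in $U$ has a segment of Euclidean length $\varepsilon$ in its unit sphere. Polyhedral norms are dense. So there are vectors $c_1,\dots,c_I$ such that
$$h_b(s)=\max_{i}|\langle c_i,s\rangle|/b_i$$
belongs to $U$ for all $b$ in a nonempty open subset of $\mathbb R^I_{>0}$.

Suppose that such a norm $h_b$ lies in $\mathcal A_\varepsilon$, with tuple $(s_0,\dots,s_R)$. For each $t$ choose an index $i(t)$ and a sign such that
$$b_{i(t)}=\pm\langle c_{i(t)},s_t\rangle .$$
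The indices $i(t)$ are distinct, for otherwise a segment from some $s_t$ to some $\pm s_{t'}$ would lie in the unit sphere. Thus $R+1$ distinct coordinates of $b$ form a point in a linear image of $\Sigma$, which is a null set in $\mathbb R^{R+1}$. There are finitely many choices of indices and signs. Hence $h_b\notin\mathcal A_\varepsilon$ for almost all these $b$. □

The second lemma is a counterpart to the construction in Section 3. It allows an arbitrary small error term, but yields only about $D+1$ contacts per hinge.

**Lemma 5.** *Let $D\ge2$, $K\ge2$, and $N\ge3K$ be integers. Put*
$$\theta=(K^{D-1},\dots,K,1),\qquad S=1+K+\dots+K^{D-1},\qquad B=[0,N]^D.$$
*There are $c,\varepsilon,C_0>0$ with the following property. For every $\varepsilon$-Lipschitz function $E\colon B\to[-\varepsilon,\varepsilon]$ there is a hinge sum $F$, of size at most $D(N-1)+SN/2$ and slope at most $C_0$, such that*
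$$F(z)\ge\|z\|_2^2+c\langle\theta,z\rangle^2+E(z)\quad\text{on }B,$$
*with equality at no fewer than $(D+1)\bigl((N-2K)S/2-1\bigr)$ points.*

*Proof.* Implied constants in this proof depend only on $D$, $K$, and $N$. Use the notation of Lemma 3 with $t_j=j$ and $\chi(t)=t^2$. Partition $X$ into the sets
$$X_j=\{\nu\in X:\ \langle\theta,\nu\rangle\in\{2j,2j+1\}\},\qquad 0\le j\le J=\lfloor SN/2\rfloor .$$
Since $N-2K\ge K$, the form $\langle\theta,\cdot\rangle$ takes every integer value between $KS$ and $(N-K)S$ on $\{K,\dots,N-K\}^D$. For $\nu$ in this smaller grid, the $D-1$ points $\nu+e_i-Ke_{i+1}$ belong to $X$ and give the same value as $\nu$. Consequently, $X_j$ affinely spans $\mathbb R^D$ whenever $KS\le2j$ and $2j+1\le(N-K)S$. There are at least $(N-2K)S/2-1$ such indices $j$.

For each of them, the affine functions that majorize $E$ on $X_j$ form a nonempty pointed polyhedron. Let $\alpha_j$ be one of its vertices. Then $\alpha_j$ agrees with $E$ at $D+1$ affinely independent points of $X_j$, and so its coefficients are $O(\varepsilon)$. For the remaining $j$, let $\alpha_j$ be the constant $\varepsilon$. With $\sigma_j=2j+\frac12$, define
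$$\Lambda_j(z)=c\bigl(2\sigma_j\langle\theta,z\rangle-\sigma_j^2+\tfrac14\bigr)+\alpha_j(z),\qquad G=\Lambda_0+\sum_{j=1}^J(\Lambda_j-\Lambda_{j-1})_+ .$$
On $B$ we have
$$\Lambda_j-\Lambda_{j-1}=4c\bigl(\langle\theta,z\rangle-2j+\tfrac12\bigr)+O(\varepsilon).$$
If $\varepsilon$ is small compared with $c$, this difference is positive on $X_i$ for $i\ge j$ and negative on $X_i$ for $i<j$. Thus $G=\Lambda_j$ on $X_j$. Since $(\langle\theta,z\rangle-\sigma_j)^2=\frac14$ on $X_j$, the function
$$G-c\langle\theta,\cdot\rangle^2-E$$
equals $\alpha_j-E\ge0$ there. Its Lipschitz constant on $B$ is $O(c+\varepsilon)$, which is at most $\kappa$ for small $c$ and $\varepsilon$.

By Lemma 3, $F=\Phi+G$ satisfies the required inequality, with equality at every point of $X_j$ where $\alpha_j=E$. Its size is at most $D(N-1)+J$, and its slope is bounded independently of $E$. □

**Theorem 3.** *Most norms $\gamma$ on $\mathbb R^n$ satisfy*
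$$\mathrm{Med}_\gamma(m),\ \mathrm{Cen}_\gamma(m)\le(n-k+1)(m+k-1)\qquad\text{for all } m>n-k.$$
*If $n-k\ge2$, then most norms also satisfy*
$$\lim_{m\to\infty}\frac{\mathrm{Med}_\gamma(m)}m=n-k+1 .$$

*Proof.* Fix $m$. The polytope $\Pi_f$ is determined by the subspace $V$ and by $m$ linear forms on it. These data range over a semialgebraic set of dimension
$$R=(D+1)(k-1)+(D+1)m .$$
Let $\Sigma$ be the set of all $(R+1)$-tuples whose entries are vertices of one such polytope. Each choice of the data gives finitely many tuples, so $\Sigma$ is semialgebraic of dimension at most $R$. Lemma 1 and Lemma 4, applied to $h=\gamma^\circ$, show that $\mathrm{Med}_\gamma(m)\le R$ for most norms. The same argument applies to $\Pi_g$. A countable intersection over $m$ gives the first assertion.

Now let $D\ge2$. Fix $V$, $K$, and $N$, and use the notation of Lemma 5. Let $h_0$ be a norm which is of class $C^2$ away from the origin and whose Hessian has rank $n-1$ there. Such norms are dense, as one sees by smoothing a given norm and adding a small multiple of the Euclidean norm. The function $\eta_0(u)=h_0(u,1)$ has a positive definite Hessian. So the basis of $V$ can be chosen such that
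$$\eta_0(u)=\tau(u)+\|u\|_2^2+c\langle\theta,u\rangle^2+o(\|u\|_2^2)$$
with $\tau$ affine. For a norm $h$, with $\eta(u)=h(u,1)$, and for $0<\delta\le1$, put
$$E_{h,\delta}(z)=\delta^{-2}(\eta-\tau)(\delta z)-\|z\|_2^2-c\langle\theta,z\rangle^2\qquad(z\in B).$$
Let $C=C_0+\operatorname{Lip}\tau+\operatorname{Lip}\eta_0$. As $\delta\to0$, the function $E_{h_0,\delta}$ and its gradient tend to zero uniformly. Fix $\delta$ so small that its maximum modulus and its Lipschitz constant are less than $\varepsilon$, and that
$$(2D+1)\,C\operatorname{diam}(\delta B)<\inf\eta_0 .$$

These strict inequalities, and the inequality $\operatorname{Lip}\eta_0<C$, persist when $h_0$ is replaced by any sufficiently close norm $h$. For the Lipschitz constant of $E_{h,\delta}$ we use the following consequence of [R, Theorem 24.5]. If convex functions on $\mathbb R^D$ converge pointwise to a convex $C^1$ function, then their subgradients converge to its gradient uniformly on compact sets.

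For such a norm $h$, let $F$ be the hinge sum that Lemma 5 provides for $E_{h,\delta}$. Apply Lemma 2, with $\gamma^\circ=h$, to $\tau(u)+\delta^2F(u/\delta)$ on the box $\delta B$. We obtain an instance with at most $(S/2+D)N+D+1$ points and at least
$$(D+1)\bigl((N-2K)S/2-1\bigr)$$
anchored median hyperplanes.

For each pair $K,N$, such an instance therefore exists for a dense open set of norms. Most norms belong to all these sets. For these norms, letting $N\to\infty$ and using that $\mathrm{Med}_\gamma$ is nondecreasing, we get
$$\liminf_{m\to\infty}\frac{\mathrm{Med}_\gamma(m)}m\ge\frac{(D+1)S}{S+2D}.$$
Since $D\ge2$, the right-hand side tends to $D+1$ as $K\to\infty$. □

## 6. Conclusion

For smooth norms, the enumeration in [S] lists all anchored median hyperplanes in time $O(m^{n-k+1})$. If $n-k\ge2$, a standard traversal saves one factor $m$. After combining proportional forms, construct the arrangement of the hyperplanes $q^\perp\cap V$ in each of the $D+1$ coordinate charts of $V$, in time $O(m^D)$ [EOS]. The function $f$ is affine on each cell, and its coefficients can be updated in constant time on passing to an adjacent cell. Thus all candidates are evaluated in total time $O(m^D)$. By Theorem 1, the output alone can have this size.

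**Corollary 2.** *Let $k\ge1$, $n-k\ge2$, and $1<p<\infty$ be fixed. In the real RAM model with constant-time evaluation of the dual norm, the worst-case time needed to list all anchored median hyperplanes for the $\ell_p$ norm is $\Theta(m^{n-k})$.*

Two questions remain open. The constants in the two bounds of Theorem 1 differ, and we do not know the largest fraction of candidates that can be optimal for the Euclidean norm when $n-k\ge2$. Also, many of the linear forms in our construction lie in common two-dimensional subspaces. It would be interesting to know whether the order $m^{n-k}$ can be reached in every dimension with $\mathcal P\cup\mathcal Q$ in general position.
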